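# Second Order Rates for AWGN Channels with Energy Harvesting at Both Ends and Infinite Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian channel whose transmitter and receiver both run on i.i.d. harvested energy of finite variance, stored in infinite buffers. The receiver pays only for sampling and can afford a fraction $\rho<1$ of the slots. For one codeword of length $n$ sent from empty buffers, we find the exact second order term and show that feedback does not improve it. When the buffers carry over between codewords, the $\sqrt n$ term disappears: fixed length codes without feedback come within $O(\log^2 n)$ nats of the converse, at long run error rates between $1/n$ and any constant below $1-\rho$. Both results use silent slots as parity that the receiver may skip. We also treat receivers whose sampling times ignore the sample values. For independent harvests, with a nonconstant one at the receiver, we find their exact second order term, which is strictly worse and does not obey the normal approximation.

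## I. Introduction

A code of finite length $n$ and small error probability must operate below capacity, and the size of this backoff determines the delay of a link. For the additive white Gaussian noise (AWGN) channel the backoff is of order $1/\sqrt n$, with a coefficient given by the channel dispersion [2], [3]. Feedback does not change this coefficient under a maximal power constraint [4]. The $1/\sqrt n$ term does vanish if feedback is used to stop the transmission at a random time [5], [6].

Sensor nodes often draw their energy from the environment. The capacity of the AWGN channel with a harvesting transmitter and an infinite buffer was found in [7], [8]. Fong, Tan and Yang [9] achieved a backoff of $O(\sqrt{\log n/n})$. Shenoy and Sharma [1] reduced it to $O((\log n)^a/\sqrt n)$ for every $a>0$ and asked whether $O(1/\sqrt n)$ is possible. It is, and for error probabilities below $1/2$ there is a converse of the same order, although the coefficients in [10]–[12] do not match.

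All these works keep the receiver permanently on. When one sensor talks to another, the receiver also lives on harvested energy. Harvesting receivers that pay for samples were studied in [13], and the long term throughput of links that harvest at both ends in [14]. We know of no second order result for such links. They pose a coordination problem. The number of samples that the receiver can afford fluctuates by order $\sqrt n$, and the transmitter does not know it. A long codeword radiates energy that nobody hears, and a short one leaves the receiver's energy unused. Either mistake costs order $\sqrt n$ nats.

In this paper we show that this loss can be avoided entirely. We assume i.i.d. harvests of finite variance, infinite buffers, and a receiver that pays only for sampling and can afford a fraction $\rho<1$ of the slots.

1. For one codeword, we determine the second order term. It is the same as with feedback and advance knowledge of both harvests (Theorem 1).
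2. If the buffers carry over between codewords, a backoff of $O(\log^2 n/n)$ is achievable at long run error rate $1/n$, with a hard deadline and no feedback (Theorem 2).
3. Both results need a receiver that uses what it has heard to decide when to listen. Without this, the backoff in the second setting is at least of order $\sqrt{\log n/n}$. In the first setting, for independent harvests with a nonconstant one at the receiver, we find the exact and strictly worse second order term (Theorem 3).

Our code inserts silent slots into each part of the codeword, at positions that are a hash of the previous part of the message. These slots cost the transmitter nothing. A receiver that has decoded the previous part knows where they are and skips them. A receiver that has not must sample them, and it then gains the marginal value of a sample for each one.

That the positions of silences carry information is well known [8], [15]. Adaptive sampling was used in [16] to detect asynchronous transmissions. We also borrow the saving phase of [7], [1] and the threshold stopping rule of [5]. To our knowledge, the use of silences as optional parity is new.

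Section II gives the model and states the theorems. Sections III to V prove them, and Section VI lists what remains open.

## II. Preliminaries

Logarithms are natural, $\Lambda=\log n$, and $\Phi$ is the standard normal distribution function. Error probabilities are averaged over a uniform message $W$.

### A. AWGN without energy harvesting

The output in slot $k$ is $Y_k=X_k+Z_k$, where the $Z_k$ are i.i.d. standard normal. Let

$$C(p)=\tfrac12\log(1+p),\qquad V(p)=\frac{p(p+2)}{2(1+p)^2}.$$

With codeword energy at most $np$ and error probability $\varepsilon$, the maximal code size satisfies [2]

$$\log M=nC(p)+\sqrt{nV(p)}\,\Phi^{-1}(\varepsilon)+O(\log n).\tag{1}$$

Let $q_p$ be the density of $\mathcal N(0,1+p)$. Then

$$\log\frac{q_0(z)}{q_p(x+z)}=C(p)+\frac{x^2-p}{2(1+p)}+\xi_p(x,z),\qquad \xi_p(x,z)=\frac{2xz-p(z^2-1)}{2(1+p)}.\tag{2}$$

We need two known tools. The first is the information spectrum converse [3]. The second is the moment generating function argument of [4].

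**Lemma 1.** *Let $W$ take $M$ values, let the observation $O$ have density $f(\cdot|W)$, and let $q$ be any probability density. For every decoder $\hat W$ and every $\beta>0$,*

$$\Pr\Big[\hat W=W,\ \log\frac{f(O|W)}{q(O)}\le\log M-\beta\Big]\le e^{-\beta}.$$

*Proof.* On this event $f(o|w)/M\le e^{-\beta}q(o)$. Integrate over the disjoint decoding regions. ∎

**Lemma 2.** *Let each $X_i$ be a function of $Z_1,\dots,Z_{i-1}$, with $\sum_{i\le\nu}X_i^2$ equal to a constant $e$. Then $\sum_{i\le\nu}\xi_p(X_i,Z_i)$ has mean zero and variance $(2e+p^2\nu)/(2(1+p)^2)$. If $p>0$, its standardized distribution function is within $K/\sqrt\nu$ of $\Phi$, where $K$ is an absolute constant.*

*Proof.* For $|\theta|<1$, a Gaussian integral gives $\mathbb E\exp(\theta\xi_p(x,Z))=\exp(\alpha+\beta x^2)$, where $\alpha$ and $\beta$ do not depend on $x$. By successive conditioning, the sum has moment generating function $\exp(\alpha\nu+\beta e)$. Its law is therefore the same as when every $X_i=\sqrt{e/\nu}$.

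Now apply the Berry–Esseen theorem. The normalized third absolute moment is bounded because $\xi_p(x,Z)$ lies in the span of $Z$ and $Z^2-1$, on which all norms are equivalent. ∎

### B. AWGN with energy harvesting at both ends

In slot $k$ the transmitter harvests $E_k\ge0$ and the receiver harvests $F_k\ge0$. The pairs $(E_k,F_k)$ are i.i.d. and independent of the message and the noise. Their means are $P>0$ and $\rho\in(0,1)$, and their variances $\sigma_E^2$ and $\sigma_F^2$ are finite.

The input $X_k$ is a function of $W$ and $E_1,\dots,E_k$. The receiver chooses $A_k\in\{0,1\}$ as a function of $F_1,\dots,F_k$ and its earlier samples. If $A_k=1$, it spends one unit of energy and observes $Y_k$. Otherwise it observes nothing. Computation is free. Both buffers are infinite, start empty, and follow the harvest-use-store rule of [1]. Thus, for every $k$,

$$\sum_{i\le k}X_i^2\le\sum_{i\le k}E_i,\qquad \sum_{i\le k}A_i\le\sum_{i\le k}F_i.\tag{3}$$

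We call the receiver *passive* if $A_k$ depends only on $F_1,\dots,F_k$. Let $M^*(n,\varepsilon)$ be the maximal code size for $n$ slots and error probability $\varepsilon$. Let $M^*_{\rm pas}(n,\varepsilon)$ be the same quantity for passive receivers. Put

$$S=\frac P\rho,\qquad c=C(S),\qquad v=\rho V(S),\qquad \lambda=\frac1{2(1+S)},\qquad \mu=c-\lambda S>0.\tag{4}$$

Here $\lambda$ and $\mu$ are the partial derivatives of $\rho C(P/\rho)$ in $P$ and $\rho$. They are the values, in nats, of one unit of transmit energy and of one sample. Note that $\rho c=\lambda P+\mu\rho$, and that (2) becomes

$$\log\frac{q_0(z)}{q_S(x+z)}=\mu+\lambda x^2+\xi_S(x,z).\tag{5}$$

**Theorem 1.** *In the above model, for every $\varepsilon\in(0,1)$,*

$$\log M^*(n,\varepsilon)=n\rho c+\sqrt{nV_{\rm EH}}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),\qquad V_{\rm EH}=v+\operatorname{Var}(\lambda E_1+\mu F_1).\tag{6}$$

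*The same expansion holds if both nodes know both harvest sequences in advance and every sample is fed back to the transmitter.*

Next suppose that the link is used repeatedly. A fresh message reaches the transmitter at the start of each block of $n$ slots and must be decoded at the end of that block. The buffers carry over, so (3) is imposed for all $k\ge1$. Let $\overline M(n,\varepsilon)$ be the largest message size for which the limit superior of the running average of the block error probabilities can be kept at most $\varepsilon$. Define $\overline M_{\rm pas}$ likewise.

**Theorem 2.** *Fix $0<\varepsilon_0<1-\rho$. There are constants $K,\kappa>0$ such that, for all large $n$ and all $\varepsilon\in[1/n,\varepsilon_0]$,*

$$\frac{n\rho c}{1-\varepsilon}-K\log^2n\ \le\ \log\overline M(n,\varepsilon)\ \le\ \frac{n\rho c+\log2}{1-\varepsilon},\tag{7}$$

$$\log\overline M_{\rm pas}(n,\varepsilon)\le\frac{n\rho c}{1-\varepsilon}-\kappa\sqrt{n\log n}.\tag{8}$$

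The factor $1/(1-\varepsilon)$ comes from dropping some messages on purpose, as in [5]. At $\varepsilon=1/n$ it contributes only $O(1)$ nats. The $\sqrt{n\log n}$ term in (8) is familiar from long term power constraints [17].

To describe passive receivers for a single codeword, let

$$D(p)=\mu+\lambda p-C(p).$$

This function is strictly convex and nonnegative, and it vanishes only at $p=S$. A *profile* is a nonincreasing function $p:\mathbb R\to[0,S]$ that equals $S$ near $-\infty$ and $0$ near $+\infty$. Its loss at $u$ is

$$\Delta_p(u)=\int_{-\infty}^uD(p(s))\,ds+\lambda\int_u^\infty p(s)\,ds.\tag{9}$$

A profile gives the powers of the marginal slots, and $u$ is the point at which the receiver stops reading them. The first term charges for underpowered slots that are heard. The second charges for energy that is not heard. Decreasing power profiles also arise for channels that die at a random time [18].

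With $U\sim\mathcal N(0,\sigma_F^2)$ and $G\sim\mathcal N(0,\sigma_E^2)$, define

$$\psi(r)=\inf_p\ \mathbb E\,\Phi\Big(\frac{r-\mu U+\Delta_p(U)}{\sqrt v}\Big),\qquad \Psi(r)=\mathbb E\,\psi(r-\lambda G).\tag{10}$$

**Theorem 3.** *Suppose in addition that $E_1$ and $F_1$ are independent and $\sigma_F>0$. Then $\Psi$ is a continuous, strictly increasing distribution function, and for every $\varepsilon\in(0,1)$,*

$$\log M^*_{\rm pas}(n,\varepsilon)=n\rho c+\sqrt n\,\Psi^{-1}(\varepsilon)+o(\sqrt n),\qquad \Psi^{-1}(\varepsilon)<\sqrt{V_{\rm EH}}\,\Phi^{-1}(\varepsilon).\tag{11}$$

*As $\varepsilon\to0$, the ratio $\Psi^{-1}(\varepsilon)/\Phi^{-1}(\varepsilon)$ tends to $\sqrt{V_{\rm pas}}$, where*

$$V_{\rm pas}=\lambda^2\sigma_E^2+\bigg(\int_0^1\sqrt{v+\tfrac14\sigma_F^2\big[\log^+((1+S)w)\big]^2}\;dw\bigg)^2>V_{\rm EH}.\tag{12}$$

Since $\Psi^{-1}(1/2)<0$, passive receivers obey no expansion of the form (1). As an example, take $\rho=1/2$, $S=3$, $\sigma_E=0$ and $\sigma_F=1$. Then $V_{\rm EH}\approx0.336$ and $V_{\rm pas}\approx0.381$.

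## III. Proof of Theorem 1

We first describe and analyze the code as if (3) were absent. The actual nodes follow this description until they meet an outage, and then switch off. Throughout, $n$ is large.

### A. Codebook Generation and Encoding

The code has a parameter $m\in[\rho n/2,n]$, the nominal number of samples. Put $\gamma=(1+\rho)/2$ and

$$m_j=\lfloor(1-\gamma)\gamma^{j-1}m\rfloor,\qquad d_j=\sqrt{m_j\Lambda},\qquad k_j=\lceil ad_j\rceil,\qquad n_j=m_j-k_j.$$

The constant $a$ depends only on $S$ and is chosen in Section III-D. Let $J$ be the last index with $m_J\ge\Lambda^2$. Uniformly in $m$ and $j\le J$,

$$J=O(\Lambda),\quad m_J=O(\Lambda^2),\quad 0\le m-\sum_{j\le J}m_j=O(\Lambda^2),\quad \Lambda=o(d_j),\quad d_j=o(m_j).\tag{13}$$

The transmission has $J$ stages. Stage $j$ contains $n_j$ *active* slots. For $j<J$, stage $j+1$ also contains $2k_j$ *silent* slots. It begins with $2k_j$ frames of

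$$L_j=\lfloor n_{j+1}/(2k_j)\rfloor=\Theta(d_j/\Lambda)$$

slots each, and exactly one slot in each frame is silent.

The stages occupy $m+O(\sqrt{n\Lambda})$ slots. We will always keep $m/n$ bounded away from one, so they fit in the block. We place them at its end, and both nodes save energy until then.

Write $W=(W_1,\dots,W_J)$, where $W_j$ takes $M_j$ values and $M_J=1$, so that $M=\prod_jM_j$. For each $j$ and each value $w$ of $W_j$, draw independently:

- a standard normal vector $\mathbf B_j(w)\in\mathbb R^{n_j}$;
- if $j<J$, positions $\pi_{j,1}(w),\dots,\pi_{j,2k_j}(w)$, each uniform on $\{1,\dots,L_j\}$.

The active slots of stage $j$ carry $\sqrt{e_j}\,\mathbf B_j(W_j)/\|\mathbf B_j(W_j)\|$. In frame $t$ of stage $j+1$, the silent slot is at position $\pi_{j,t}(W_j)$. We allow any energies and sizes with

$$|e_j-m_jS|\le d_j\quad(j\le J),\qquad |\log M_j-m_jc|\le d_j\quad(j<J).\tag{14}$$

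The receiver will not need to know the $e_j$.

### B. Decoder Design

The receiver samples all of stage 1. Suppose that it has extracted the vector $\mathbf Y_j$ of active outputs of stage $j<J$. It then samples whole frames of stage $j+1$, one at a time. Let $y_{t,1},\dots,y_{t,L_j}$ be the outputs in frame $t$, and let

$$\ell(y)=q_0(y)/q_S(y)=\exp(c-\lambda Sy^2).$$

This function is bounded and Lipschitz. Each candidate $w$ for $W_j$ receives the scores

$$T_0(w)=-(n_j-1)\log\sin\angle(\mathbf B_j(w),\mathbf Y_j),\qquad T_t(w)=T_{t-1}(w)+\log\frac{\ell(y_{t,\pi_{j,t}(w)})}{L_j^{-1}\sum_i\ell(y_{t,i})}.\tag{15}$$

At the first $t\in\{0,\dots,2k_j\}$ for which some score reaches $\log M_j+4\Lambda$, the receiver declares such a candidate to be $\hat W_j$. If there is no such $t$, it gives up.

After the declaration, it samples the rest of stage $j+1$ except for the silent positions of $\hat W_j$. It also deletes those positions from the frames already read. If $\hat W_j=W_j$, what remains is $\mathbf Y_{j+1}$. Thus each frame that is read in full costs one extra sample. Let $N$ be the total number of samples.

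### C. List of Error Events

For the analysis, define (15) for all $j<J$ and $t\le2k_j$ from the true vectors $\mathbf Y_j$ and the true frame outputs. The receiver computes these same scores as long as its earlier decisions are correct. We consider four events.

- $\mathcal E_0$: the noise or the transmitted codeword is atypical.
- $\mathcal E_1$: for some $j<J$, a candidate $w\ne W_j$ reaches the threshold.
- $\mathcal E_2$: the total harvest of a node fails to cover its total demand with a margin.
- $\mathcal E_3$: none of the above occurs, but some node has an outage.

In the next two subsections the $e_j$ are fixed numbers satisfying (14).

### D. Error Event $\mathcal E_0$

Write $\mathbf B_j=\mathbf B_j(W_j)$. Let $\mathbf Z_j$ be the noise in the active slots of stage $j$, and let $\zeta_j$ be its component along $\mathbf B_j$. Let $Z'_{j,t}$ be the noise in the silent slot of frame $t$ of stage $j+1$. The positions do not depend on the noise. Hence the entries of the $\mathbf Z_j$ and the $Z'_{j,t}$ are i.i.d. standard normal and independent of the codebook. Put

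$$\Xi_j=2\lambda\sqrt{e_j}\,\zeta_j-\lambda S(\|\mathbf Z_j\|^2-n_j),\qquad \Theta_j(t)=\sum_{i\le t}\xi_S(0,Z'_{j,i}).$$

Note that $\Xi_j$ is the sum of $\xi_S(X_k,Z_k)$ over the active slots of stage $j$.

Let $\mathcal E_0$ be the event that, for some $j$, one of the following exceeds $K_0d_j$, the last being considered only for $j<J$:

$$\sqrt{e_j}\,|\zeta_j|,\quad \big|\|\mathbf Z_j\|^2-n_j\big|,\quad \big|\|\mathbf B_j\|^2-n_j\big|,\quad \max_{s\le n_j}\Big|\sum_{i\le s}\big(\ell(\sqrt S B_{j,i}+Z_{j,i})-1\big)\Big|,\quad |\Theta_j(2k_j)|.$$

The first involves a Gaussian variable of variance $O(m_j)$. The others involve sums of at most $m_j$ independent, centered, subexponential variables. Since $d_j^2=m_j\Lambda$ and $d_j=o(m_j)$, Bernstein's inequality and a union bound give $\Pr(\mathcal E_0)\le n^{-3}$ for some $K_0$ depending only on $S$. We set $a=(2K_0+3)/\mu$.

We now bound the true score outside $\mathcal E_0$. There we have $\|\mathbf Y_j\|^2=n_j(1+S)+O(d_j)$, $\|\mathbf Z_j\|^2=n_j+O(d_j)$ and $\zeta_j^2=O(\Lambda)$. Taylor's theorem and (5) give

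$$\begin{aligned}T_0(W_j)&=\frac{n_j-1}2\log\frac{\|\mathbf Y_j\|^2}{\|\mathbf Z_j\|^2-\zeta_j^2}\\&=n_jc+\lambda\|\mathbf Y_j\|^2-\tfrac12\|\mathbf Z_j\|^2+O(\Lambda)=\mu n_j+\lambda e_j+\Xi_j+O(\Lambda).\end{aligned}\tag{16}$$

By (5), the numerators in (15) contribute $\mu t+\Theta_j(t)$ over $t$ frames. Since $\log x\le x-1$, the denominators subtract at most $L_j^{-1}\sum(\ell(Y_k)-1)$, where the sum runs over all slots of these frames. This sum is $O(d_j)$ for the following reasons.

- The silent slots contribute $O(k_j)$.
- If the active inputs were $\sqrt S\,\mathbf B_{j+1}$, the active slots would contribute at most $K_0d_{j+1}$.
- By the Lipschitz property and the Cauchy–Schwarz inequality, passing to the actual inputs changes the sum by $O\big(\sqrt{n_{j+1}}\,\big|\sqrt{e_{j+1}}-\sqrt S\|\mathbf B_{j+1}\|\big|\big)=O(d_j)$.

As $d_j/L_j=O(\Lambda)$, there is a constant $K_1$ such that

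$$T_t(W_j)\ge\mu(n_j+t)+\lambda e_j+\Xi_j+\Theta_j(t)-K_1\Lambda,\qquad 0\le t\le2k_j.\tag{17}$$

The true score therefore reaches the threshold once $\mu t+\Theta_j(t)\ge R_j$, where

$$R_j=\log M_j-\mu n_j-\lambda e_j-\Xi_j+(K_1+4)\Lambda.$$

Let $\tau_j$ be the first $t$ with $\mu t+\Theta_j(t)\ge R_j$, truncated at $2k_j$.

Outside $\mathcal E_0$ we have $|\Xi_j|\le K_0d_j$, because $2\lambda+\lambda S\le1$. With (14) and $c=\mu+\lambda S$, this gives $|R_j-\mu k_j|\le(K_0+2)d_j$. Our choice of $a$ then ensures

$$0<R_j\le2\mu k_j+\Theta_j(2k_j).$$

So the crossing does occur. The increments of $\mu t+\Theta_j(t)$ are at most $c$, and hence

$$\mu\tau_j+\Theta_j(\tau_j)\le R_j+c.\tag{18}$$

### E. Error Event $\mathcal E_1$

Fix $w\ne W_j$. Its codebook entries are independent of all channel outputs, on which we condition. The squared sine in (15) has the Beta$(\frac{n_j-1}2,\frac12)$ law, which is stochastically larger than Beta$(\frac{n_j-1}2,1)$. Hence $\Pr[T_0(w)\ge x]\le e^{-x}$.

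The process $\exp(T_t(w)-T_0(w))$ is a product of independent factors of mean one, and it is independent of $T_0(w)$. The maximal inequality for nonnegative martingales gives, for $\theta>0$,

$$\Pr\big[\max_tT_t(w)\ge\theta\big]\le\mathbb E\min\{1,e^{T_0(w)-\theta}\}\le(1+\theta)e^{-\theta}.\tag{19}$$

Taking $\theta=\log M_j+4\Lambda=O(n)$ and summing over $w$ and $j$, we get $\Pr(\mathcal E_1)=O(\Lambda n^{-3})$.

**Proposition 1.** *For fixed energies and sizes satisfying (14), $\Pr(\mathcal E_0\cup\mathcal E_1)\le n^{-2}$. Outside this event the message is decoded correctly, every active slot is sampled, and*

$$\mu N+\lambda\sum_je_j+\Xi\le\log M+O(\Lambda^2).\tag{20}$$

*Here $\Xi$ has mean zero and variance $O(n)$, and $\Xi/\sqrt{mV(S)}$ converges in law to $\mathcal N(0,1)$. All of this is uniform in $m$ and in the choices allowed by (14).*

*Proof.* Correct decoding follows by induction on $j$, and then $N\le\sum_jn_j+\sum_{j<J}\tau_j$. Summing (18) and using (13) gives (20) with $\Xi=\sum_{j<J}(\Xi_j+\Theta_j(\tau_j))$.

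The level $R_j$ is independent of the $Z'_{j,t}$. By optional stopping, $\Theta_j(\tau_j)$ has mean zero and variance $O(k_j)$. The sum of these terms therefore has $L^2$ norm $O((n\Lambda)^{1/4})=o(\sqrt n)$. Lemma 2 applies to $\sum_{j<J}\Xi_j$, which involves $m+o(n)$ slots and energy $mS+o(n)$. ∎

### F. Error Event $\mathcal E_2$

Define the normalized harvest surpluses

$$G_n=\frac1{\sqrt n}\sum_{k\le n}(E_k-P),\qquad U_n=\frac1{\sqrt n}\sum_{k\le n}(F_k-\rho).$$

Fix $r\in\mathbb R$ and $\eta>0$, and take $m=\rho n-\eta\sqrt n$. Let $M_j=\lceil e^{m_jc}\rceil$ for $1<j<J$. Let $M_1$ be the least integer for which $\log M\ge n\rho c+r\sqrt n$. Then $\log M_1-m_1c=O(\sqrt n)$, as (14) permits.

Set $e_j=m_jS$ in every stage except one fixed stage $j_0$, where $e_{j_0}=m_{j_0}S+\delta$. Here $\delta$ is the sum of $E_k-P$ over the slots before that stage, clipped to $[-d_{j_0},d_{j_0}]$. Proposition 1 applies conditionally on the harvests.

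Let $\mathcal E_2$ be the event that

$$\sum_je_j>\sum_kE_k-\tfrac12\eta S\sqrt n\qquad\text{or}\qquad N>\sum_kF_k-\eta\sqrt n.$$

The stages from $j_0$ onward occupy at most $\gamma^{j_0-1}n$ slots, and clipping has probability $o(1)$. By Chebyshev's inequality we can choose $j_0$ so that

$$|\delta-\sqrt n\,G_n|\le\tfrac12\eta S\sqrt n$$

with probability at least $1-\eta-o(1)$. In that case the transmitter's total harvest exceeds its demand by an amount between $\frac12\eta S\sqrt n$ and $2\eta S\sqrt n$. Since $2\lambda S<1$, (20) then gives, outside $\mathcal E_0\cup\mathcal E_1$,

$$\mu N\le\mu\rho n+\sqrt n\,(r+\eta-\lambda G_n)-\Xi.$$

So the receiver also has its margin unless

$$\lambda G_n+\mu U_n+\Xi/\sqrt n<r+(1+\mu)\eta.$$

Given the harvests, $\Xi/\sqrt n$ tends uniformly in law to $\mathcal N(0,v)$. The left side therefore tends in law to $\mathcal N(0,V_{\rm EH})$, and

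$$\Pr(\mathcal E_2)\le\Phi\Big(\frac{r+(1+\mu)\eta}{\sqrt{V_{\rm EH}}}\Big)+\eta+o(1).\tag{21}$$

### G. Error Event $\mathcal E_3$

**Lemma 3.** *Let a node have i.i.d. harvests of mean $b$, and fix $b'>b$ and $\eta'>0$. With probability $1-o(1)$, the harvest meets without outage every demand sequence that has the following properties for some $n'\le n$.*

1. *The demand is zero before the last $n'$ slots.*
2. *For each $s\le n'$, the demand in the last $s$ slots is at least $b's-\eta'\sqrt n/2$.*
3. *The total demand is at most the total harvest minus $\eta'\sqrt n$.*

*Proof.* A random walk with negative drift has an almost surely finite supremum. So, with probability $1-o(1)$, the harvest in the last $s$ slots is at most $b's+\eta'\sqrt n/2$ for all $s$. Subtracting the last $s$ slots from both totals shows that the harvest up to slot $n-s$ covers the demand up to that slot. ∎

Fix $\rho'\in(\rho,\gamma)$. Stage $i$ has $(1+o(1))m_i$ slots, whereas $n_{i+1}$ and $e_{i+1}/S$ both equal $(\gamma+o(1))m_i$. Suppose that the last $s$ slots begin in stage $j$. Outside $\mathcal E_0\cup\mathcal E_1$, the stages after $j$ demand at least $\rho's-O(\Lambda^2)$ samples and at least $\rho'Ss-O(\Lambda^2)$ transmit energy. Lemma 3 applies to both nodes, so $\Pr(\mathcal E_3)=o(1)$.

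Thus the right side of (21) bounds the error probability averaged over codebooks, and some codebook does at least as well. If $r<\sqrt{V_{\rm EH}}\,\Phi^{-1}(\varepsilon)$, this bound is below $\varepsilon$ for small $\eta$ and large $n$. This proves achievability.

### H. Converse

Allow feedback and advance knowledge, and condition on both harvest sequences. Given the message, the time and the input of each sample are functions of the earlier samples. The samples are therefore the outputs of an AWGN channel with feedback.

Append fictitious channel uses, which the decoder ignores, until there are exactly $\nu=\lfloor\sum_kF_k\rfloor+1$ uses. Put enough energy into the first fictitious use to make the total energy of these $\nu$ inputs exactly $e=\sum_kE_k$.

Apply Lemma 1 with the product density $q_S^{\otimes\nu}$ and $\beta=\Lambda$. By (5), the error probability is at least

$$\Pr[\mu\nu+\lambda e+\Xi'\le\log M-\Lambda]-1/n,$$

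where, given the harvests and the message, $\Xi'$ is a sum of the kind in Lemma 2. By that lemma and the central limit theorem, $(\mu\nu+\lambda e+\Xi'-n\rho c)/\sqrt n$ tends in law to $\mathcal N(0,V_{\rm EH})$. Hence $\log M\ge n\rho c+r\sqrt n$ forces an error probability of at least $\Phi(r/\sqrt{V_{\rm EH}})-o(1)$. This completes the proof. ∎

## IV. Proof of Theorem 2

### A. Achievability

Use the code of Section III with

$$m=\frac{\rho n}{1-\varepsilon}-K_2\Lambda^2,\qquad e_j=m_jS,\qquad M_j=\lceil e^{m_jc}\rceil\quad(j<J).$$

It fits in a block because $\rho<1-\varepsilon_0$. Its energy is at most $mS$, and $\log M=mc+O(\Lambda^2)$.

By Proposition 1, $N\le m-\Xi/\mu+O(\Lambda^2)$ outside an event of probability at most $n^{-2}$. Also $N\le n$ always, $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^2=O(n)$. The Cauchy–Schwarz inequality gives

$$\mathbb EN\le m+O(\Lambda^2),\tag{22}$$

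with an implied constant that does not depend on $K_2$.

By Markov's inequality, the codebooks with error probability above $1/(2n)$ have probability at most $2/n$. Conditioning on the remaining codebooks raises $\mathbb EN$ by $O(1)$. We can therefore fix one codebook that satisfies (22) and has error probability at most $1/(2n)$.

Use this code on a preassigned set of blocks of density $\phi=1-\varepsilon+1/(2n)$, and let both nodes sleep in the other blocks. For large $K_2$ we have $\phi\,\mathbb EN<\rho n$ and $\phi mS<nP$. A node sits out an assigned block if its buffer starts below its worst case demand, which is $mS$ for the transmitter and $n$ for the receiver.

By the strong law of large numbers, the transmitter's buffer tends to infinity, so it sits out finitely many blocks almost surely. Only in those blocks can the receiver spend more than it would in the system without (3). Hence its buffer also tends to infinity, and it too sits out finitely many blocks. The long run error rate is at most $1-\phi+1/(2n)=\varepsilon$. This proves the lower bound in (7).

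### B. Converse

Consider one block, with error probability $\varepsilon_b$. Condition on all harvests and on the messages and noise of the earlier blocks. The mutual information between the message and the samples is at most the expected log likelihood ratio against i.i.d. samples of density $q_S$. Since $(A_k,X_k)$ is independent of $Z_k$, Fano's inequality and (5) give

$$(1-\varepsilon_b)\log M-\log2\le\mathbb E\sum_{k\in\text{block}}A_k(\mu+\lambda X_k^2).$$

By (3), every running average of the right side is at most $n(\mu\rho+\lambda P)=n\rho c$. This proves the upper bound in (7).

### C. Passive Receivers

Put $R=\log M-\Lambda$. By (7), we may assume $n\rho c/2\le R=O(n)$. In each block, give the receiver $\lceil\sqrt n\rceil$ extra samples of pure noise.

Condition as above and also on the message. The number $\nu\ge\sqrt n$ of samples and the inputs in them are now fixed. Let $e$ be the energy of these inputs and put $T=\mu\nu+\lambda e$. The running averages of $\mathbb ET$ are at most $n\rho c+O(\sqrt n)$.

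Let $s$ be the conditional probability that $T+\Xi'>R$, where $\Xi'$ is the corresponding sum in Lemma 2. This sum has variance $\Theta(T)$. By Lemma 1, the block is decoded correctly with probability at most $\mathbb Es+1/n$.

Let $\delta=2\kappa\sqrt{n\Lambda}$. We claim that $s\le T/(R+\delta)$ if $\kappa$ is small.

- If $T\ge R+\delta$, the claim is trivial.
- If $T\le R-n^{2/3}$, Chebyshev's inequality gives $s=O(Tn^{-4/3})$, which suffices.
- Otherwise $T/(R+\delta)\ge1-O(n^{-1/3})$. On the other hand, Lemma 2 gives $1-s\ge\Pr[\Xi'\le-\delta]\ge\Phi(-O(\kappa\sqrt\Lambda))-O(n^{-1/4})\ge n^{-1/5}$.

Averaging over blocks yields $(1-\varepsilon-1/n)(R+\delta)\le n\rho c+O(\sqrt n)$, and (8) follows. ∎

## V. Proof of Theorem 3

### A. Properties of $\Psi$

Put $g_p(u)=\mu u-\Delta_p(u)$. Its derivative is $C(p(u))\in[0,c]$ almost everywhere, so it is nondecreasing and $c$-Lipschitz.

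The function $\psi$ is nondecreasing and Lipschitz, since it is an infimum of nondecreasing functions with a common Lipschitz constant. Any fixed profile shows that $\psi<1$ and $\psi(-\infty)=0$.

For every profile and every $u$,

$$\Delta_p(u)+\Delta_p(u+1)\ge\min_{0\le x\le S}\{\lambda x+D(x)\}>0.$$

So $\Delta_p$ exceeds a fixed positive constant on a subset of $[0,2]$ of measure at least one. As $\Delta_p\ge0$ and $\sigma_F>0$, it follows that

$$\psi(r)>\Phi\Big(r\Big/\sqrt{v+\mu^2\sigma_F^2}\Big).$$

Hence $\psi(\infty)=1$ and $\Psi(r)>\Phi(r/\sqrt{V_{\rm EH}})$, which gives the strict inequality in (11).

Finally, let $r<r'$, and consider profiles whose value in (10) at $r'$ is at most $(1+\psi(r'))/2$. This upper bound and $\Delta_p\ge0$ place the argument of $\Phi$ in a fixed bounded interval with probability bounded away from zero. Replacing $r'$ by $r$ thus lowers all these values by at least a fixed positive amount. So $\psi$ and $\Psi$ are strictly increasing.

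To prove the expansion in (11), it remains to show that the least error probability at $\log M=n\rho c+r\sqrt n+o(1)$ tends to $\Psi(r)$.

### B. Achievability

Fix $\eta\in(0,1)$. For each multiple $x$ of $\eta$ with $|x|\le2/\eta$, choose a profile $p^x$ that attains $\psi(r-\lambda x)$ within $\eta$. Choose $A\ge2/\eta$ so that all these profiles are constant on each side of $[-A,A]$.

The transmission is placed at the end of the block. Up to rounding, it consists of a *head* of $\rho n-n^{3/4}$ slots, a *taper* of $2A\sqrt n$ slots and a *tail* of $n^{3/4}-A\sqrt n$ slots, in this order. Each message $w$ has i.i.d. standard normal symbols $B_k(w)$. In the head they are rescaled to have average power exactly $S$.

Let $\sqrt n\,G'$ and $\sqrt n\,U'$ be the harvest surpluses at the end of the head. Then $G'-G_n$ and $U'-U_n$ tend to zero in probability. A node switches off if its normalized surplus exceeds $1/\eta$ in absolute value, which has probability $O(\eta^2)$.

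Otherwise the transmitter rounds $G'$ down to a multiple $x$ of $\eta$ and sends $\sqrt{p_k}\,B_k(W)$ after the head. The $i$th taper slot has $p_k=p^x(-A+i/\sqrt n)$. In the tail, $p_k$ is the constant $S+O(n^{-1/4})$ that makes the expected total energy, given $x$, equal to $nP+(x-\eta)\sqrt n$.

The receiver puts $u=U'-\eta$. It samples the head, the first $(A+u)\sqrt n$ taper slots, and the tail. This rule is passive.

*Outages.* The actual energy has variance $O(n^{3/4})$ given $x$. So, apart from an event of probability $o(1)$, both nodes have a margin of $\eta\sqrt n/2$ in their totals. Uniformly in $s$, a fraction $1-o(1)$ of the last $s$ slots of the transmission lies outside the taper. All such slots are sampled, and they carry i.i.d. standard normal symbols scaled to power $S+o(1)$ in probability. Since $\rho<1$, the strong law gives the second condition of Lemma 3 with probability $1-o(1)$. Outages therefore have probability $o(1)$.

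*Decoding.* For each message $w$ and each of the finitely many values of $x$, the receiver adds to the angle score $T_0(w)$ of the head the sum

$$\sum_k\log\frac{q_0(Y_k-\sqrt{p_k}\,B_k(w))}{q_{p_k}(Y_k)}$$

over its later samples. It declares a message that reaches $\log M+4\Lambda$ for some $x$. For a wrong message, the exponential of this sum has conditional mean one. By the argument for (19), false declarations have probability $o(1)$.

For the true message and the true $x$, the terms are independent, with means $C(p_k)=\mu+\lambda p_k-D(p_k)$ and total variance $O(n^{3/4})$. The tail contributes $O(n^{1/4})$ to $\sum_kD(p_k)$. Expanding the head score as in (16), we find that the true score is

$$n\rho c+\sqrt n\,\big[\lambda(x-\eta)+g_{p^x}(u)\big]+\Xi'+o_P(\sqrt n).$$

Here $\Xi'$ comes from the head, is independent of the harvests, and is asymptotically $\mathcal N(0,nv)$. The variables $G'$ and $U'$ are independent, and $g_p$ and $\psi$ are Lipschitz. The error probability is therefore at most $\Psi(r)+O(\eta)+o(1)$.

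### C. Converse

The sets sampled under different harvests need not be nested. We handle this by testing one code against several independent copies of the receiver.

Fix an integer $I$. Condition on the transmitter's harvest, which fixes the codewords. Draw $I$ independent copies of the receiver's harvest, with normalized surpluses $u_1,\dots,u_I$. They determine sample sets $\mathcal A_i$ with $|\mathcal A_i|\le\rho n+u_i\sqrt n$. By independence of the two harvests, the error probability of the code is the expected average error probability of these $I$ receivers. By tightness, it suffices to obtain estimates that are uniform for bounded $G_n,u_1,\dots,u_I$.

The sets $\mathcal A_i$ cut the block into at most $2^I$ cells. Given a codeword, round its energy in each cell up to an integer. Let $p_k$ be this integer divided by the cell size, for the cell containing slot $k$. Then

$$\sum_kp_k\le nP+\sqrt n\,G_n+2^I,$$

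and only polynomially many vectors $(p_k)$ can occur. Apply Lemma 1 with $\beta=n^{1/4}$ to each of them. Up to $o(1)$, the error probability of receiver $i$ is at least the average over codewords of $\Pr[\imath_i\le\theta_n]$, where

$$\imath_i=\sum_{k\in\mathcal A_i}\log\frac{q_0(Z_k)}{q_{p_k}(Y_k)},\qquad \theta_n=\log M-n^{1/4}.$$

Fix a codeword. By (2), $\imath_i$ has variance at most $n/2$, and its mean satisfies

$$\bar\imath_i\le\sum_{k\in\mathcal A_i}C(p_k)\le\mu|\mathcal A_i|+\lambda\sum_kp_k-\sum_{k\in\mathcal A_i}D(p_k).\tag{23}$$

We claim that, uniformly,

$$\Pr[\imath_i\le\theta_n]=\Phi\Big(\frac{\theta_n-\bar\imath_i}{\sqrt{nv}}\Big)+o(1).\tag{24}$$

If $\bar\imath_i\le n\rho c-n^{2/3}$, both sides are $1-o(1)$, the left one by Chebyshev's inequality. Otherwise (23) forces

$$|\mathcal A_i|=\rho n+O(n^{2/3}),\qquad \sum_{k\in\mathcal A_i}D(p_k)=O(n^{2/3}).$$

Every cell in $\mathcal A_i$ with at least $n^{3/4}$ slots then has $p_k=S+o(1)$. By Lemma 2, these cells contribute independent, asymptotically normal terms of total variance $nv+o(n)$. The other cells contribute variance $o(n)$. This proves (24).

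Next sort the $p_k$ in decreasing order as $p^\downarrow_1,p^\downarrow_2,\dots$, followed by zeros. Put $\tilde p(s)=p^\downarrow_{\lceil\rho n+s\sqrt n\rceil}$ for $s>-\rho\sqrt n$. Let $p=\min\{\tilde p,S\}$ there, and let $p=S$ elsewhere. Then $p$ is a profile that does not depend on $i$. Truncation at $S$ can only decrease the two integrals in (9). So the first inequality in (23) gives

$$\bar\imath_i\le\sqrt n\int_{-\rho\sqrt n}^{u_i}C(\tilde p(s))\,ds\le n\rho c+\sqrt n\,[\lambda G_n+g_p(u_i)]+O(1).$$

Together with (24), this yields

$$\frac1I\sum_i\Pr[\imath_i\le\theta_n]\ge\frac1I\sum_i\Phi\Big(\frac{r-\lambda G_n-g_p(u_i)}{\sqrt v}\Big)-o(1).$$

The summand on the right is a monotone function of $u_i$ with values in $[0,1]$. Whatever the profile, its average is therefore at least $\psi(r-\lambda G_n)-d$, where $d$ is the Kolmogorov distance between the empirical law of the $u_i$ and $\mathcal N(0,\sigma_F^2)$.

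The Dvoretzky–Kiefer–Wolfowitz inequality and the central limit theorem give $\mathbb Ed\le O(I^{-1/2})+o(1)$. Letting $n\to\infty$ and then $I\to\infty$ shows that the limit inferior of the error probability is at least $\Psi(r)$. This proves (11).

### D. Dispersion

For $|u|\le\sigma_F$ and $y\ge0$, let

$$h(u)=\sqrt{v(1-u^2/\sigma_F^2)},\qquad H(y)=\sqrt{v+\sigma_F^2y^2}.$$

The slope of $h$ equals $y$ at $u=-H'(y)$. Let $\Gamma=\frac12\log^+((1+S)\omega)$ with $\omega$ uniform on $[0,1]$. Then $\Pr[\Gamma>y]=1-e^{2(y-c)}$ on $[0,c]$, and $\mathbb E\Gamma=\mu$. The integral in (12) is $\chi=\mathbb EH(\Gamma)$. Strict convexity of $H$ gives $\chi>H(\mu)$, which is the inequality in (12).

We first show that

$$\min_p\ \max_{|u|\le\sigma_F}\,[h(u)-g_p(u)]=\chi.\tag{25}$$

Define a profile $p^*$ by $C(p^*)=\min\{c,h'\}$ on $(-\sigma_F,0)$, with $p^*=S$ to the left and $p^*=0$ to the right. The derivative of $h-g_{p^*}$ is $h'-C(p^*)$. Hence $h-g_{p^*}$ attains its maximum at every point of $[-H'(c),0]$.

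The random point $u^*=-H'(\Gamma)$ lies in this interval. Its survival function $\bar F(s)=\Pr[u^*>s]$ equals $(1+p^*(s))/(1+S)$ for $s<0$ and vanishes for $s\ge0$. For any profile, (9) gives

$$\mathbb E\Delta_p(u^*)=\int\big[\bar F(s)\big(\mu-C(p(s))\big)+\lambda p(s)\big]\,ds,$$

and $p^*(s)$ minimizes the integrand for each $s$. Therefore

$$\max(h-g_p)\ge\mathbb E(h-g_p)(u^*)\ge\mathbb E(h-g_{p^*})(u^*)=\max(h-g_{p^*}).$$

We evaluate the last maximum at $u=0$. We have $D(x)=\int_{C(x)}^c\Pr[\Gamma>y]\,dy$ for $0\le x\le S$. Also, for $0<y<c$, the set $\{s<0:C(p^*(s))<y\}$ has length $H'(y)$. Thus

$$h(0)+\Delta_{p^*}(0)=H(0)+\int_0^cH'(y)\Pr[\Gamma>y]\,dy=\chi,$$

which proves (25).

Now let $\zeta$ be standard normal and independent of $U$, so that

$$\psi(-t)=\inf_p\Pr[g_p(U)+\sqrt v\,\zeta\le-t].$$

Replacing $p$ by $p(\cdot/R)$ replaces $g_p$ by $Rg_p(\cdot/R)$. Take $R=t/\chi$, and consider the ellipse $u^2/\sigma_F^2+z^2\le R^2$.

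By (25), the event above misses the interior of this ellipse for the rescaled $p^*$. Hence $\psi(-t)\le e^{-R^2/2}$.

Also by (25), for every profile the event contains some point $(u,z)$ of the ellipse. Since $g_p$ is nondecreasing, it contains the whole quadrant $\{U\le u,\ \zeta\le z\}$. This quadrant has probability $\Phi(u/\sigma_F)\Phi(z)\ge e^{-(1+o(1))R^2/2}$.

It follows that $\log\psi(-t)\sim-t^2/(2\chi^2)$ as $t\to\infty$. Laplace's method, applied to the Gaussian average in (10), gives

$$\log\Psi(-t)\sim-\frac{t^2}{2(\chi^2+\lambda^2\sigma_E^2)}=-\frac{t^2}{2V_{\rm pas}}.$$

Since $\Phi^{-1}(\varepsilon)^2\sim2\log(1/\varepsilon)$, the stated limit follows. ∎

## VI. Concluding Remarks

For a receiver that can afford only a fraction of the slots, we have found the second order rate of the AWGN link that harvests at both ends. The lack of coordination between the nodes costs nothing at this order, provided the receiver samples adaptively. With buffers that carry over, the same code turns the fluctuations of the noise into fluctuations of the receiver's energy use, which its buffer averages out. This removes the $\sqrt n$ term without feedback.

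The proofs use $\rho<1$, both for the saving phase and to make room for the silent slots. They say nothing about $\rho\ge1$. They also assume that decoding is free and can be done between slots. It remains to determine the effect of decoding energy and of finite buffers, and to close the $O(\log^2n)$ gap in (7).
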